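# The Exact Damping Range for Resilient Leader-Follower Consensus under the MDP-MSR Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much damping double-integrator agents need to track a constant reference in the presence of $f$-local Byzantine agents. Yuan and Ishii showed that their MDP-MSR algorithm succeeds in every jointly $(f+1)$-robust following graph with $l$ hops if the sampling period $T$ and the damping gain $\beta$ satisfy $1/T+T/2\le\beta\le 2/T-T/2$. For all $f,l\ge1$, we prove that position errors and velocities vanish in every such graph if and only if
$$2-T/2\le\beta\le 2/T-T/2 .$$
Outside this range, the algorithm fails even in a static undirected graph of this class with at most one adversary. The main construction applies to linear agents of any order that come to rest without input and are stable under unit feedback. If their step response is not monotone, one adversary can drive all normal followers of a suitable such graph to infinity. We also find the exact range for time-varying networks in which followers receive at most $d\ge 2f+1$ messages per step.

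**Index Terms**—Byzantine agents, double integrators, leader-follower network, multi-hop relays.

## I. Introduction

Formations of vehicles and robots rely on consensus protocols, and a few compromised members can mislead the whole group. Mean subsequence reduced (MSR) algorithms counter this by having each agent discard the most extreme values it receives [2]. Their graph requirements have been studied for multi-hop communication [3], [4] and for leader-follower networks with constant [5] or moving [6] references.

For agents with inertia, the controller gains matter as well as the graph. Yuan and Ishii [1] proposed the multi-hop double-integrator position-based MSR (MDP-MSR) algorithm. They proved that it succeeds in jointly robust following graphs, assuming
$$1/T+T/2\le\beta\le 2/T-T/2. \tag{1}$$
This assumption also appears in the leaderless work of Dibaji and Ishii [7], [8], and has roots in fault-free sampled-data consensus [9], [10]. It makes each new position a convex combination of positions at the last two steps. Its drawback is that the damping must grow without bound as sampling becomes faster.

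In this paper, we determine how far (1) can be relaxed. There are two contributions.

First, we characterize the gains that work in all jointly robust following graphs with at most $d\ge2f+1$ messages per follower and step (Theorem 1). Without a bound on $d$, the range becomes
$$2-T/2\le\beta\le 2/T-T/2. \tag{2}$$
Thus the lower limit in (1) can be replaced by a bounded one, while the upper limit cannot be raised.

Second, for $f\ge1$, we show that (2) remains necessary for static undirected networks (Theorem 3). Eigenvalue analysis does not reveal this, since static networks without filters or adversaries converge whenever $\sqrt2\le\beta<2/T$ and every follower is reachable from a leader (Remark 2). The adversary exploits the filter itself. It makes some agents oscillate, and causes their neighbors to keep the peaks and discard the troughs. This attack extends to a general class of linear agents (Theorem 2). For some gains outside (2), it also shows that enabling relays can make a convergent network diverge (Corollary 1).

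Two ideas come from earlier work. Changing variables to obtain nonnegative coefficients is standard in fault-free second-order consensus; see Lin and Jia [11]. The importance of impulse responses is known from the necessity of the $\ell_1$ small-gain condition under time-varying perturbations [12], and from string stability [13]. Those results do not supply a counterexample here, because the perturbation must be produced by one filtered adversary in a fixed robust graph. The mechanism also differs from the linear instabilities of large networks in [14].

Section II gives the setting, and Section III examines a single follower. Sections IV and V treat time-varying and static networks. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Settings

### A. Graph Notions and Threat Model

We use the model of [1]. The nodes of a finite time-varying digraph $\mathcal G[k]$ are divided into leaders $\mathcal L$ and followers $\mathcal W$. At each time, node $i$ receives one message along every path of $1$ to $l$ hops that ends at $i$. The message carries the position of the first node of the path.

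Paths to $i$ are *independent* if they share only $i$. A *cover* of a set of messages is a set of nodes other than $i$ that meets all their paths.

A node set is *$f$-local* if, at each time, every node outside it is reached within $l$ hops by at most $f$ of its members. The adversaries form a fixed $f$-local set $\mathcal A$, which may include leaders. They are Byzantine: they may alter the values they send or relay, but not the paths. All other nodes are *normal*.

**Definition 1** ([1]). $\mathcal G[k]$ is a *jointly $(f+1)$-robust following graph with $l$ hops* if, for every $f$-local set $\mathcal F$, there are times $0=k_0<k_1<\cdots$ with bounded gaps and the following property. For each $t$ and each nonempty $\mathcal S\subseteq\mathcal W\setminus\mathcal F$, some $i\in\mathcal S$ has, at some time in $[k_t,k_{t+1})$, $f+1$ independent paths of at most $l$ hops that start outside $\mathcal S$ and avoid $\mathcal F$. For static graphs we omit "jointly".

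A static graph has this property for every $l$ if its nodes can be ordered, leaders first, so that each follower has at least $2f+1$ earlier in-neighbors. To see this, take the earliest node of $\mathcal S$.

### B. System Model and Algorithm

We subtract the constant reference and the formation offsets, so normal leaders have position $0$. A normal follower obeys
$$x_i[k+1]=x_i[k]+Tv_i[k]+\tfrac{T^2}{2}u_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k],$$
where $u_i=e_i-\beta v_i$ and $T,\beta>0$.

The MDP-MSR algorithm computes $e_i$ as follows. Among the messages with values above $x_i$, it discards a largest subset that has a cover of at most $f$ nodes and whose values are no smaller than the remaining ones. It treats the messages below $x_i$ symmetrically. Then $e_i$ is the mean of $x_i$ and the retained values, minus $x_i$.

Taking largest subsets determines the retained values uniquely. For $l=1$, the rule discards up to $f$ extreme values on each side. We use three properties, which also hold with the two sides exchanged.

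- **(F1)** No retained value exceeds the largest normal position. Indeed, the messages with larger values are covered by at most $f$ adversaries.
- **(F2)** The discarded messages above $x_i$ never include $f+1$ with independent paths.
- **(F3)** If $i$ receives at most $d\ge f$ messages, then at most $d-f$ retained values exceed $x_i$. Indeed, any $f$ messages have a cover of at most $f$ nodes.

We say that *resilient leader-follower consensus* is achieved if $x_i[k]\to0$ and $v_i[k]\to0$ for every normal follower, for all initial states and all $f$-local adversaries.

## III. Overshoot of a Single Follower

Put $b=\beta T$, $c=T^2/2$ and $\xi_i=(x_i,v_i)^\top$. Then
$$\xi_i[k+1]=A\xi_i[k]+Be_i[k],\qquad x_i=C\xi_i, \tag{3}$$
where
$$A=\begin{pmatrix}1&T(1-b/2)\\0&1-b\end{pmatrix},\qquad B=\begin{pmatrix}c\\T\end{pmatrix},\qquad C=(1,\ 0).$$
Let $w=(1,0)^\top$ and $D=(1,\ 1/\beta-T/2)$. Then $Aw=w$ and $DA=D$. If $b<2$, then $A^k\to wD$, so $D\xi$ is the position at which an isolated follower comes to rest.

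Under the feedback $e=-\mu x$, the system matrix is $A_\mu=A-\mu BC$. Its characteristic polynomial is
$$\pi_\mu(\lambda)=(\lambda-1)(\lambda-1+b)+\mu c(\lambda+1).$$
With $\tau=(b+\mu c)/2$, the roots are $1-\tau\pm\sqrt{\tau^2-\mu T^2}$.

**Definition 2.** For $\mu>0$, the pair $(T,\beta)$ is *$\mu$-damped* if $\sqrt\mu\,T\le\tau\le1$, that is,
$$2\sqrt\mu-\mu T/2\le\beta\le 2/T-\mu T/2.$$

Condition (2) says that $(T,\beta)$ is $1$-damped. We call a matrix *stable* if its spectral radius is below $1$. The following lemma is proved in Appendix A.

**Lemma 1.** Let $\mu>0$.

1. $A_\mu$ is stable if and only if $\mu c<b<2$.
2. If $A_\mu$ is stable and $(T,\beta)$ is not $\mu$-damped, then each of the sequences $(CA_\mu^jB)_{j\ge0}$ and $(DA_\mu^jB)_{j\ge0}$ has a negative term.

## IV. Exact Damping Range in Time-Varying Networks

**Theorem 1.** Let $f\ge0$, $l\ge1$, $d\ge2f+1$, and
$$a=\frac{d-f}{d-f+1}.$$
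Consider the jointly $(f+1)$-robust following graphs with $l$ hops in which each follower receives at most $d$ messages per step. The MDP-MSR algorithm achieves resilient leader-follower consensus in all of them if and only if $(T,\beta)$ is $a$-damped and $aT^2<1$. When this condition fails, there is a periodic counterexample without adversaries.

*Proof. (Necessity)* Suppose that a follower hears exactly $d$ nodes, directly, and that they share a position $y$. If $y\ne x$, it discards $f$ of these values. In all cases $e=a(y-x)$. If $A_a$ is not stable, one follower listening to $d$ leaders is therefore a counterexample. Assume from now on that $A_a$ is stable.

Take $d$ leaders and two groups $U,V$ of $d$ followers, with a common state in each group. During one *phase*, $U$ hears nobody, while every node of $V$ hears, in order,

1. all of $U$ for $n$ steps;
2. all leaders for one step;
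3. all of $U$ for $j$ steps;
4. nobody for $n$ steps.

The groups exchange roles after each phase. All paths have one hop. Every follower hears $d\ge2f+1$ leaders once in two phases, so Definition 1 holds.

Suppose that $(T,\beta)$ is not $a$-damped. By Lemma 1, we can choose $j$ so that
$$\varrho=1-aDA_a^jB>1.$$
Let $R=D\xi_U$, which is constant during the phase. The difference $\xi_V-\xi_U$ is multiplied by $A_a$ at each step of parts 1–3, and part 2 also adds $-ax_UB$. Hence, as $n\to\infty$, the states at the end of the phase tend to $\xi_U=Rw$ and $\xi_V=\varrho Rw$.

The linear map given by one phase and the exchange of names thus tends to
$$(\xi_U,\xi_V)\mapsto(\varrho\,wD\xi_U,\ wD\xi_U).$$
This map has the eigenvalue $\varrho$. For large finite $n$, the spectral radius therefore exceeds $1$, and some trajectory diverges.

It remains to consider an $a$-damped pair with $aT^2\ge1$. Then $\tau=aT^2=1$, so $A_a^2=0$. Take $j=2$ and start all followers at $w$. They are all at $w$ again after every phase, so consensus fails.

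*(Sufficiency)* We proceed in three steps.

**Step 1: A convex representation.** With $\tau=(b+ac)/2$, define
$$\sigma=\tau-ac,\qquad \gamma=\frac{T(1-b/2)}{\sigma},\qquad \nu=a(c+\gamma T).$$
Since $ac\le\tau^2/2\le\tau/2$ and $b=2\tau-ac<2$, both $\sigma$ and $\gamma$ are positive. Put $z_i=x_i+\gamma v_i$ and $y_i=x_i+e_i/a$. Substitution in (3) gives
$$\begin{aligned}x_i[k+1]&=(1-\tau)x_i+\sigma z_i+ac\,y_i,\\ z_i[k+1]&=(\tau-\nu)x_i+(1-\tau)z_i+\nu y_i,\end{aligned}\tag{4}$$
where the right sides are taken at time $k$. Moreover,
$$\tau-\nu=(\tau^2-aT^2)/\sigma\ge0 .$$
Both lines of (4) are therefore convex combinations. We also have $ac\le\nu<1$, because $\nu=1$ would force $\tau=aT^2=1$. Set $\omega=1-\nu$.

Take the times $k_t$ of Definition 1 for $\mathcal F=\mathcal A$, with gaps at most $K$. Fix $t$, and let $M$ be the maximum of $0$ and all $x_i[k_t],z_i[k_t]$ over normal followers. Define
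$$\delta_i=\min\{M-x_i,\ M-z_i\},\qquad \Sigma_i=a(M-y_i)=a(M-x_i)-e_i .$$
If all normal positions are at most $M$, then (F1) and (F3) give $\Sigma_i\ge0$. By (4) and induction, for all $k\ge k_t$,
$$\delta_i[k+1]\ge\omega\,\delta_i[k]+c\,\Sigma_i[k]\ge0. \tag{5}$$

**Step 2: The effect of independent paths.** Suppose that, at some time $k\ge k_t$, node $i$ receives $f+1$ values that are at most $M-\eta$ along independent paths, where $\eta>0$. We claim that
$$\Sigma_i\ge\frac{\eta}{2(d+1)^2}. \tag{6}$$
Write $G=M-x_i$ and $s=d-f$. Let $n_+\le s$ be the number of retained values above $x_i$.

- If $G\le\eta/2$, then by (F2) some value at most $x_i-\eta/2$ is retained. Hence $e_i\le aG-\eta/(2(d+1))$.
- If $G>\eta/2$ and $n_+<s$, then $e_i\le(s-1)G/s$. Hence $\Sigma_i\ge G/(s(s+1))$.
- If $n_+=s$, then one of these $s$ messages is among the given $f+1$, since $s+f+1>d$. Hence $e_i\le(sG-\eta)/(s+1)$.

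Each case gives (6).

**Step 3: Contraction.** Assume $M>0$, and put $\rho=c\,\omega^{2K}/(2(d+1)^2)$. Since $a\ge1/2$ and $aT^2<1$, we have $c<1$ and $\rho\le\omega^K$. Let $\mathcal S_m$ be the set of normal followers with $\delta_i[k_{t+m}]<\rho^mM$.

By (5), $\mathcal S_{m+1}\subseteq\mathcal S_m$. Also, every normal node outside $\mathcal S_m$ has position at most $M-\omega^K\rho^mM$ throughout $[k_{t+m},k_{t+m+1})$.

If $\mathcal S_m\neq\emptyset$, Definition 1 provides $i\in\mathcal S_m$ and a time in this interval at which Step 2 applies with $\eta=\omega^K\rho^mM$. Then (5) and (6) give $i\notin\mathcal S_{m+1}$. Thus $\mathcal S_{|\mathcal W|}=\emptyset$.

The maximum defining $M$ is therefore nonincreasing, and shrinks by a factor of at most $1-\rho^{|\mathcal W|}$ every $|\mathcal W|$ intervals. The same argument applies to the minimum. Hence $x_i$, $z_i$ and $v_i=(z_i-x_i)/\gamma$ tend to $0$ exponentially. ∎

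**Remark 1.** The larger range allows faster motion. For a follower that hears only leaders, and many of them, the decay factor per step approaches the spectral radius of $A_1$. Under (2), this equals $1-\tau+\sqrt{\tau^2-T^2}$ with $\tau=(b+c)/2$, and it increases with $\beta$. Its least value is $1-T^2$ under (1) and $1-T$ under (2).

## V. Exact Damping Range in Static Networks

The counterexample above relies on switching. The next remark shows that a static counterexample cannot in general come from linear instability.

**Remark 2.** Let $\sqrt2\le\beta<2/T$, so that $A_1$ is stable and $b^2\ge4c$. Consider a static network with $f=0$ in which every follower is reachable from a leader. Then $e=-(I-W)x$, where $W$ is substochastic and stable. Every eigenvalue $\mu$ of $I-W$ thus satisfies $|\mu-1|<1$. For $\lambda=e^{\mathrm i\theta}$,
$$|\pi_1(\lambda)|^2-c^2|\lambda+1|^2=4\sin^2\tfrac\theta2\left[(b^2-4c)\cos^2\tfrac\theta2+(2-b)^2\sin^2\tfrac\theta2\right]\ge0 .$$
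By Rouché's theorem, both roots of $\pi_\mu=\pi_1+(\mu-1)c(\lambda+1)$ lie in the open unit disk. Hence the network converges.

### A. Divergence Caused by One Adversary

In this subsection, the system (3) may have any dimension. It may thus include actuator lags or a linear compensator. The input $e_i$ is still computed as in Section II-B.

**Assumption 1.** $A^k\to wD$ for a column $w$ and a row $D$ with $Cw=Dw=1$, and $A_1=A-BC$ is stable.

For double integrators, this holds exactly when $c<b<2$. Let $g_k=CA_1^kB$ and $\Gamma=1+\sup_k|g_k|$. The numbers $g_k$ are the increments of the step response under unit feedback.

The next lemma, proved in Appendix B, describes the attack through three agents. A *pump* $p$ follows a *core* $o$ and receives a small downward kick once every $P$ steps. The core responds weakly to the pump, and essentially only when the pump is above it. A *gate* $q$ transmits the pull of the leaders.

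Write $\Delta_i=x_i-x_o$ and $\Delta^+=\max\{\Delta,0\}$. Let $\chi[k]=1$ if $P$ divides $k$, and $\chi[k]=0$ otherwise.

**Lemma 2.** Let Assumption 1 hold, and let $g_j<0$ for some $j$. Let agents $o,p,q$ obey (3) and start at $w$. Suppose that, at every time when
$$x_o>0\quad\text{and}\quad|\Delta_p|,|\Delta_q|\le\Gamma P^{-2}x_o, \tag{7}$$
their inputs satisfy
$$\begin{aligned}e_p&=-\Delta_p-\chi P^{-2}x_o+O(P^{-4}x_o),\\ e_q&=-\Delta_q+O(P^{-4}x_o),\\ e_o&=P^{-4}\left[\Delta_p^++O\!\left(|\Delta_q|+\chi|\Delta_p|+P^{-4}x_o\right)\right],\end{aligned}\tag{8}$$
with constants independent of $P$ and of time. Then, for large $P$, all three positions tend to $+\infty$ exponentially. The same holds if $q$ is omitted and $\Delta_q$ is set to $0$.

**Theorem 2.** Let Assumption 1 hold, and let $g_j<0$ for some $j$. For all $f,l\ge1$, there is a static undirected $(f+1)$-robust following graph with $l$ hops in which one adversary drives all normal followers, started at $w$, to $+\infty$ exponentially. For $l=1$, the adversary can broadcast a predetermined sequence, the same to all its neighbors.

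*Proof.* We construct networks that realize (8) for large $P$. In both, followers of the same type keep a common state by symmetry. We assume (7), so all follower positions are positive.

**Case 1: $l=1$.** The network consists of the following nodes.

- There are $2f+1$ leaders.
- There are $P^4$ cores. They form a clique and are divided into $P^2$ blocks of size $P^2$.
- There are $2f+1$ gates, each joined to all leaders and all cores.
- Each block has its own $f$ pumps. Each pump is joined to all cores of its block and to $f$ leaders.
- One further follower, the adversary, is joined to all cores and pumps.

The order leaders, gates, cores, pumps, adversary verifies Definition 1.

The adversary broadcasts $0$ when $\chi=1$. Otherwise it broadcasts a value above all normal positions. By (F1), $|e_i|$ is at most twice the largest normal $|x_j|$, so normal positions obey an exponential bound that does not depend on the attack. These high values can therefore be fixed in advance.

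A gate retains $P^4-O(1)$ core values and $O(1)$ zeros. This gives the formula for $e_q$.

A pump retains $n$ core values, where $P^2-f\le n\le P^2$. When $\chi=0$, it discards the adversary's value and its $f$ zeros. When $\chi=1$, it receives $f+1$ zeros and retains exactly one. Thus
$$e_p=\frac{-n\Delta_p-\chi x_p}{n+1+\chi},$$
which has the required form by (7).

A core always discards the adversary's value, which is the most extreme on its side. It averages $P^4+O(1)$ values, whose differences from $x_o$ sum to $n_p\Delta_p+O(|\Delta_q|)$. Here $n_p\le f$ is the number of retained pump values. This gives the formula for $e_o$ if $\chi=1$ or $|\Delta_p|\le|\Delta_q|$. Two cases remain, both with $\chi=0$.

- If $\Delta_p>|\Delta_q|$, the $f$ largest values come from the adversary and $f-1$ pumps. So $n_p=1$.
- If $\Delta_p<-|\Delta_q|$, the $f$ smallest values come from the pumps. So $n_p=0$.

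In both cases $n_p\Delta_p=\Delta_p^+$. Hence (8) holds, and Lemma 2 applies.

**Case 2: $l\ge2$.** The followers are $f$ cores and $f$ pumps, with every core joined to every pump. All followers are joined to $2f+1$ common leaders, which verifies Definition 1.

Add a path of further leaders $m_1,\dots,m_{l-1}$, and join $m_1$ to all followers. Attach $N=P^8$ leaders of degree one to $m_{l-1}$. The adversary is $m_1$.

Each follower receives exactly $N$ messages from the leaders of degree one, all with $m_1$ as the last relay. Call them *heavy*. The number of its other messages does not depend on $N$.

The adversary behaves correctly, except that it changes the heavy values to
$$y_o=x_o+P^{-4}\Delta_p^+\ \text{ for cores},\qquad y_p=(1-P^{-4}-\chi P^{-2})\,x_o\ \text{ for pumps}.$$

We check that every follower $i$ retains all heavy messages. This is clear if $y_i=x_i$. If $y_i>x_i$, the $f$ followers of the other type lie strictly above $y_i$. Discarding a heavy message would require discarding their $f$ direct messages as well, contrary to (F2). If $y_i<x_i$, the same argument applies to $f$ common leaders, since $y_i>0$.

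Hence $e_i=y_i-x_i+O(x_o/N)$. This is (8) without gates, and Lemma 2 applies. ∎

### B. Consequences for the MDP-MSR Algorithm

We return to double integrators.

**Theorem 3.** Let $f,l\ge1$ and $T,\beta>0$. The following are equivalent.

(a) $2-T/2\le\beta\le2/T-T/2$.

(b) The MDP-MSR algorithm achieves resilient leader-follower consensus in every jointly $(f+1)$-robust following graph with $l$ hops.

(c) It does so in every static undirected $(f+1)$-robust following graph with $l$ hops, when there is at most one adversary.

*Proof.* Assume (a), which forces $T\le1$. A given network has some finite message bound $d\ge2f+1$, so $a<1$ and $aT^2<1$. Since $2t-t^2/2$ increases on $[0,1]$,
$$2\sqrt a\,T-aT^2/2\le2T-T^2/2\le\beta T\le2-aT^2/2 .$$
Theorem 1 now gives (b). Clearly (b) implies (c).

Suppose that (a) fails. If $A_1$ is stable, then Lemma 1 and Theorem 2 show that (c) fails. Otherwise, by Lemma 1, no $A_\mu$ with $\mu\ge1$ is stable. It then suffices to realize $e_i=-\mu x_i$ for a constant $\mu\ge1$ and arbitrary $\xi_i[0]$.

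For $l=1$, take a complete bipartite graph with $f+1$ followers on each side, and join all followers to $2f+1$ leaders. Give the two sides opposite states. A follower with $x_i\ne0$ averages $x_i$, one value $-x_i$, and $2f+1$ zeros. So $\mu=1$, and the states remain opposite.

For $l\ge2$, take the network of Case 2 with opposite states for cores and pumps. Let the heavy values be $y_i=-x_i/2$. They are retained by (F2), as before. The filter commutes with multiplying all values by a nonzero real number. Hence $e_i=-\mu x_i$ for a constant $\mu=3/2+O(1/N)$, which exceeds $1$ for large $N$. ∎

Relays weaken the graph requirement in [1]. The next result shows that they can strengthen the requirement on the gains.

**Corollary 1.** Let $f\ge1$, $l\ge2$ and $a=(2f+2)/(2f+3)$. Suppose that $(T,\beta)$ is $a$-damped, $aT^2<1$, and (2) fails. Then there is a static undirected network in which the one-hop algorithm achieves resilient leader-follower consensus, while one adversary makes the $l$-hop algorithm diverge.

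*Proof.* Every follower in Case 2 has degree $3f+2$, so Theorem 1 gives the first claim. With $\tau=(b+ac)/2$, we have $ac\le\tau/2$, and hence $c<3ac\le b<2$. Thus $A_1$ is stable. Lemma 1 and Case 2 give the second claim. ∎

## VI. Numerical Examples

### A. A Time-Varying Network without Adversaries

Let $T=2/3$ and $\beta=3/2$, which lie in the range of Remark 2. Take the periodic network of Theorem 1 with $f=1$ and $d=10$. Then $a=0.9$, $A=wD$, and $\pi_a(\lambda)=\lambda^2-0.8\lambda+0.2$.

Use a nine-step phase in which $V$ hears the leaders once, $U$ seven times, and nobody once. Start all followers at $w$. Both groups are at rest after each phase. The recurrence given by $\pi_a$ yields the exact values
$$aDA_a^7B=-0.00172032,\qquad DA_a^8w=-0.00220928 .$$
The position $R_n$ reached by the moving group in phase $n$ therefore satisfies
$$R_{n+1}=1.00172032\,R_n+0.00220928\,(R_n-R_{n-1}),\qquad R_{-1}=R_0=1 .$$
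Hence $R_n\ge1.0017^n$.

### B. Fast Sampling

Let $T=0.1$ and $f=1$. The ranges compare as follows.

| Setting | Range of $\beta$ | Status |
|---|---|---|
| Condition (1) | $[10.05,\ 19.95]$ | sufficient |
| All jointly robust following graphs | $[1.95,\ 19.95]$ | exact |
| Those with at most five messages per follower and step | $[1.7488\ldots,\ 19.96]$ | exact |

In particular, Corollary 1 applies to $\beta=1.8$.

## VII. Conclusion

For $f\ge1$, we have shown that (2) is exactly the range of gains for which the graph condition of [1] guarantees the success of the MDP-MSR algorithm. Restricting to static undirected networks with one adversary does not enlarge this range.

These statements concern classes of networks, and a particular network may tolerate other gains. Our counterexamples depend on the gains, and they may be large and diverge slowly. We have not determined the exact range for static networks of a given size or degree.

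## Appendix

### A. Proof of Lemma 1

1) A real monic quadratic $\pi$ has both roots in the open unit disk exactly when $\pi(1)>0$, $\pi(-1)>0$ and $\pi(0)<1$. For $\pi_\mu$, these three values are $2\mu c$, $4-2b$ and $1-b+\mu c$.

2) Direct calculation gives
$$C(\lambda I-A_\mu)^{-1}B=\frac{c(\lambda+1)}{\pi_\mu(\lambda)},\qquad D(\lambda I-A_\mu)^{-1}B=\frac{(T/\beta)(\lambda-1+b)}{\pi_\mu(\lambda)} .$$
There is no cancellation, since $\pi_\mu(-1)=4-2b$ and $\pi_\mu(1-b)=\mu c(2-b)$ are nonzero.

If $\tau<\sqrt\mu\,T$, each sequence has the form $\operatorname{Re}(\alpha\lambda^j)$ with $\alpha\ne0$ and $\lambda$ nonreal. Such a sequence takes negative values.

Otherwise the roots are real and $\tau>1$. The root $1-\tau-\sqrt{\tau^2-\mu T^2}$ is then negative, and it is either double or strictly dominant in modulus. So each sequence eventually alternates in sign. ∎

### B. Proof of Lemma 2

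Assumption 1 gives $Aw=w$ and $DA=D$. It also shows that $A-wD$ is stable, since $(A-wD)^k=A^k-wD$ for $k\ge1$. Multiply the identity
$$1+C(\lambda I-A)^{-1}B=\frac{\det(\lambda I-A_1)}{\det(\lambda I-A)}$$
by $\lambda-1$, and let $\lambda\downarrow1$. The left side tends to $DB$. The right side has a positive limit, because all eigenvalues involved lie in the open unit disk, apart from the simple eigenvalue $1$ of $A$. Thus $DB>0$.

Put $R=D\xi_o$, $\zeta_o=\xi_o-Rw$, and $\zeta_i=\xi_i-\xi_o$ for $i\in\{p,q\}$. Then $x_o=R+C\zeta_o$ and $\Delta_i=C\zeta_i$. From (3),
$$\begin{aligned}R[k+1]&=R+DB\,e_o,\\ \zeta_o[k+1]&=(A-wD)\zeta_o+(I-wD)Be_o,\\ \zeta_i[k+1]&=A_1\zeta_i+B(e_i+\Delta_i-e_o).\end{aligned}\tag{9}$$
Fix $\vartheta<1$ larger than the spectral radii of $A_1$ and $A-wD$. Put $\varepsilon_k=P^{-3}\vartheta^k+P^{-4}$.

Call a state *aligned* if $R>0$ and each $\zeta$ has norm at most $P^{-3}R$. The initial state is aligned. Consider a period that begins in an aligned state. Number its steps from $0$, and scale so that $R[0]=1$. Scaling preserves (7)–(9).

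For large $P$, (7) holds at time $0$. Suppose that it holds at times $0,\dots,k-1$, where $1\le k\le P$. At these times $x_o=O(1)$ and $e_o=O(P^{-6})$, by the same induction. Then (8) and (9) give
$$\begin{aligned}R[k]&=1+O(P^{-5}),\\ \zeta_o[k],\ \zeta_q[k]&=O(\varepsilon_k),\\ \zeta_p[k]&=-P^{-2}A_1^{k-1}B+O(\varepsilon_k).\end{aligned}\tag{10}$$
To be precise, we include $x_o\le2$ in the induction hypothesis, so the constants in (10) are independent of $k$ and $P$. It follows that
$$x_o[k]=1+O(P^{-3}),\qquad \Delta_q[k]=O(P^{-3}),\qquad |\Delta_p[k]|\le(\Gamma-1)P^{-2}+O(P^{-3}).$$
For large $P$, both (7) and $x_o\le2$ therefore hold at time $k$. Thus (10) holds for all $1\le k\le P$.

Now sum the last line of (8) over the period. The error terms inside the brackets total $O(P^{-3})$, because $\sum_{k<P}\varepsilon_k=O(P^{-3})$ and $\Delta_p[0]=O(P^{-3})$. The terms $\Delta_p^+$ are nonnegative. For $P>j+1$, one of them is $\Delta_p[j+1]^+=|g_j|P^{-2}+O(P^{-3})$. Hence, for large $P$,
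$$R[P]\ge1+DB\,P^{-4}\left(|g_j|P^{-2}-O(P^{-3})\right)\ge1+\tfrac12DB\,|g_j|\,P^{-6}.$$

By (10), every $\zeta[P]$ is $O(P^{-4})$, so the next period also begins in an aligned state. Thus $R$ grows by at least a fixed factor above $1$ in every period. Throughout a period, all positions equal $1+O(P^{-2})$ times the value of $R$ at its start. This proves the lemma, and the argument is unchanged if $q$ is omitted. ∎

## References

[1] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Inf. Comput.*, vol. 255, 2017.

[4] L. Yuan and H. Ishii, "Resilient consensus with multi-hop communication," arXiv:2201.03214, 2022.

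[5] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[6] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327, 2025.

[7] S. M. Dibaji and H. Ishii, "Consensus of second-order multi-agent systems in the presence of locally bounded faults," *Syst. Control Lett.*, vol. 79, 2015.

[8] S. M. Dibaji and H. Ishii, "Resilient consensus of second-order agent networks: Asynchronous update rules with delays," *Automatica*, vol. 81, 2017.

[9] W. Ren and Y. Cao, *Distributed Coordination of Multi-agent Networks*. Springer, 2011.

[10] J. Qin and H. Gao, "A sufficient condition for convergence of sampled-data consensus for double-integrator dynamics with nonuniform and time-varying communication delays," *IEEE Trans. Autom. Control*, vol. 57, 2012.

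[11] P. Lin and Y. Jia, "Consensus of second-order discrete-time multi-agent systems with nonuniform time-delays and dynamically changing topologies," *Automatica*, vol. 45, 2009.

[12] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Syst. Control Lett.*, vol. 11, 1988.

[13] D. Swaroop, J. K. Hedrick, C. C. Chien, and P. Ioannou, "A comparison of spacing and headway control laws for automatically controlled vehicles," *Veh. Syst. Dyn.*, vol. 23, 1994.

[14] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.
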